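# Infeasibility in Rational MIP by Polynomially Many Rounds of Gomory Cuts

Claude

*Autonomous unpublished manuscript*

### A Bound on the Split Rank That Depends Only on the Number of Integer Variables

**Abstract**

The dual function that Gomory cuts produce for a mixed integer program (MIP) is a nested composition of rounding functions, with one layer for each round of cuts. This paper asks how many layers are needed to prove infeasibility, and hence to prove that a given objective value cannot be reached. Earlier general bounds are either exponential in the number $n$ of integer variables or grow with the data.

We prove that $O(n^9\log n)$ rounds of split cuts empty every rational polyhedron, and every compact convex set, that has no mixed integer point. The bound does not depend on the coefficients, the ranges of the variables, the number of constraints or the number of continuous variables. It counts rounds, not individual cuts.

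As a consequence, rational MIP has a Farkas lemma whose certificates are Gomory functions of depth $O(n^9\log n)$. Every rational MIP with a finite optimum also has an optimal superadditive price function obtained from such a function by rounding down its arguments and maximizing over one scalar.

## 1 Introduction

The dual variable of an integer program is a price function (Wolsey (1981)). Pachkova (2005) describes the price functions that terminating cutting plane, branch-and-bound and branch-and-cut algorithms yield for MIP problems. Cuts enter these functions through the rounding function of Gomory (1960), and each round of cuts adds one level of nesting. Gomory's cuts, taken from all combinations of the rows, are the split cuts (Nemhauser and Wolsey (1990)). So the depth of the nesting is governed by the split rank.

If the objective bound itself has to be derived as a cut, no function of $n$ bounds this depth. It can be infinite with two integer variables and one continuous variable (Cook et al. (1990)), and it is unbounded with three integer variables (Conforti et al. (2015)). One may instead add a constraint that asks for a better objective value than the incumbent, and prove that the resulting problem is infeasible. The basic question is then how many rounds an infeasibility proof needs.

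For 0-1 variables $n$ rounds suffice (Balas (1979)), and $\Omega(n)$ rounds can be necessary (see Dash and Dubey (2021)). For general integer variables two kinds of bounds are known.

- Cook et al. (1987) obtained the bound $n^{O(n)}$, independent of the data, from the flatness theorem. Their recursion is exponential because it removes parallel slices one after another. Bhardwaj and Narayanan (2026b) give an algorithmic version for fixed $n$.
- Bhardwaj and Narayanan (2026a) proved that $O(L^9)$ rounds reach the integer hull of any pure integer program of encoding length $L$. This bound grows with the coefficients and with the number of constraints.

To our knowledge, no earlier bound is both polynomial and independent of the data. Theorem 3.2 gives one: *a rational polyhedron or compact convex set with $n$ integer variables and no mixed integer point is empty after $O(n^9\log n)$ rounds of split cuts.* Theorem 3.3 gives the consequences for price functions.

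The proof follows a point that survives many rounds and drives it towards the boundary, where it is caught in a rational face. Its slow steps adapt an idea of Bhardwaj and Narayanan (2026a), who combine a barrier function with a transference theorem. Slow steps alone give only an exponential bound, because our argument needs the point to come doubly exponentially close to the boundary. The new ingredient is a fast step, which covers a long distance in one round. A pigeonhole argument (Lemma 3.5) shows that at each scale the fast step can be unavailable only $O(n)$ times, at well separated points of the walk.

## 2 MIP Problems

We consider the problem

$$
(P_{MIP})\qquad z^*=\max\{cx+dy:\ Ax+By\le b,\ x\in\mathbb Z^n_+,\ y\in\mathbb R^m_+\} \tag{1}
$$

with $k$ constraints, $n\ge1$ and rational data. The feasible set of its LP relaxation is denoted by $P$.

An *integer form* is a function $s(x)=\pi x-\pi_0$ with $\pi\in\mathbb Z^n$ and $\pi_0\in\mathbb Z$. For a closed convex set $Q\subseteq\mathbb R^{n+m}$, let $Q^s$ be the closed convex hull of the two *sides* $Q\cap\{s\le0\}$ and $Q\cap\{s\ge1\}$. Inequalities valid for $Q^s$ are *split cuts*. One *round* replaces $Q$ by $S(Q)=\bigcap_sQ^s$, and $S^r(Q)$ is the result of $r$ rounds.

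Four known results are used.

**(F1)** If $Q$ is a rational polyhedron, then the convex hull of the two sides is a rational polyhedron, and $S(Q)$ is the intersection of finitely many sets $Q^s$ (Cook et al. (1990), Andersen et al. (2005)).

**(F2)** If a convex body in $\mathbb R^j$ has no integer point, then for some primitive $\pi\in\mathbb Z^j$ the function $\pi x$ varies by at most $j^{5/2}$ on it (the flatness theorem, see Barvinok (2002), Section VII.8).

**(F3)** Fix a Euclidean norm on $\mathbb R^j$ and let $w\notin\mathbb Z^j$. There is an integer form $s$ with $0<s(w)<1$ such that both hyperplanes $s=0$ and $s=1$ have distance at least $\operatorname{dist}(w,\mathbb Z^j)/(6j)$ from $w$. This is due to Banaszczyk (1993), improving Håstad (1988). For the constant see Lemma 2 of Bhardwaj and Narayanan (2026a).

**(F4)** For reals $\gamma_1,\dots,\gamma_\nu$ and a positive integer $Z$, there is an integer $q$ with $1\le q\le Z^\nu$ such that every $q\gamma_i$ is within $1/Z$ of an integer (Dirichlet's theorem).

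The following constants are fixed throughout:

$$
p=n+1,\qquad \Lambda=100p^2\ln p,\qquad \Theta=(7p\Lambda)^{7p},
$$

$$
T=\lceil 11000\,p^5\Lambda\rceil,\qquad R(n)=p^2T .
$$

Thus $R(n)=O(n^9\log n)$. Since $7p\Lambda\le700p^4\le p^{14}$, we have

$$
\Theta^{p}\le e^{\Lambda}. \tag{2}
$$

## 3 Mixed Integer Duality

Let $\mathfrak H$ consist of the nondecreasing superadditive functions $F:\mathbb R^k\to\mathbb R$ with $F(0)=0$ for which $\lim_{\epsilon\searrow0}F(\epsilon q)/\epsilon$ exists and is finite for all $q$. For Lipschitz functions the last condition follows from the others, since superadditivity makes the limit equal to the infimum of the quotients.

A price function $F\in\mathfrak H$ is *dual feasible* if

$$
F(Ax+By)\ge cx+dy\qquad\forall x\in\mathbb Z^n_+,\ y\in\mathbb R^m_+ .
$$

It then satisfies $F(b)\ge z^*$, and it is *optimal* if equality holds (see Nemhauser and Wolsey (1988)).

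Section 3.1 translates rounds of cuts into functions in $\mathfrak H$. Section 3.2 bounds the number of rounds, and Section 3.3 combines the two.

### 3.1 Cutting Plane Framework

For $0\le\alpha<1$ let

$$
F_\alpha(a)=\lfloor a\rfloor+\max\Big(0,\frac{a-\lfloor a\rfloor-\alpha}{1-\alpha}\Big).
$$

This function is continuous and superadditive, and its slopes lie between $0$ and $1/(1-\alpha)$. Hence

$$
\Gamma_\alpha(a_1,a_2)=F_\alpha(a_1-a_2)+\frac{a_2}{1-\alpha}
$$

is superadditive, Lipschitz and nondecreasing in both arguments. It is the function that represents a Gomory cut in Pachkova (2005), with the rows of positive and of negative multiplier collected in $a_1$ and $a_2$.

The *Gomory functions of depth 0* are the maps $q\mapsto uq$ with $u\ge0$. A *Gomory function of depth at most $r$* is a finite nonnegative combination of functions $G_1$ and $\Gamma_\alpha(G_1,G_2)$, where $G_1$ and $G_2$ have depth at most $r-1$. All Gomory functions belong to $\mathfrak H$.

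Let $g$ be linear. We say that $G$ *certifies* the inequality $g(x,y)\le\beta$ if $G(b)\le\beta$ and $G(Ax+By)\ge g(x,y)$ on $\mathbb Z^n_+\times\mathbb R^m_+$. The next lemma is essentially due to Nemhauser and Wolsey (1990). A proof is included to keep track of the depth.

**Lemma 3.1** *If $S^r(P)\neq\emptyset$, every inequality valid for $S^r(P)$ is certified by a Gomory function of depth at most $r$. If $S^r(P)=\emptyset$, such a function certifies $0\le-1$.*

**Proof**

Certificates can be combined with nonnegative weights. By the Farkas lemma it is therefore enough to describe $S^r(P)$ by finitely many inequalities certified at depth at most $r$. For $r=0$ the rows are certified by the coordinate functions, and the sign constraints by the zero function.

Let $Q=S^{r-1}(P)$, which we may assume to be nonempty. By (F1) it is enough to treat one set $Q^s$, where $s=\pi x-\pi_0$.

a) Suppose that one side is empty, say $Q\cap\{s\ge1\}$. Then $\pi x\le\pi_0+\alpha$ is valid for $Q$ for some $0\le\alpha<1$. If $G_1$ certifies it, then $\Gamma_\alpha(G_1,0)$ certifies $\pi x\le\pi_0$. This inequality and those of $Q$ describe $Q^s$.

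b) Suppose that both sides are nonempty, and let $g\le\beta$ be valid for $Q^s$ but not for $Q$. By LP duality there are $\lambda,\mu>0$ such that

$$
g+\mu\pi x\le\beta+\mu(\pi_0+1)\qquad\text{and}\qquad g-\lambda\pi x\le\beta-\lambda\pi_0
$$

are valid for $Q$. Divide both by $\lambda+\mu$, and let $G_1$ and $G_2$ certify the results. Put $\alpha=\mu/(\lambda+\mu)$ and $G=\Gamma_\alpha(G_1,G_2)$. Monotonicity of $\Gamma_\alpha$ gives

$$
G(Ax+By)\ge\pi x+\frac{g-\lambda\pi x}{\lambda}=\frac g\lambda,
\qquad
G(b)\le\pi_0+\frac{\beta-\lambda\pi_0}{\lambda}=\frac\beta\lambda .
$$

Hence $\lambda G$ certifies $g\le\beta$. □

### 3.2 Convex Body Framework

Only one property of the iterated closures is needed. A *split chain* in a compact convex set $K$ is a sequence of convex sets $K\supseteq X_0\supseteq X_1\supseteq\cdots$ with the following property. Whenever $r\ge1$, $x\in X_r$ and $s$ is an integer form with $0<s(x)<1$, there are $w^0,w^1\in X_{r-1}$ with

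$$
s(w^0)=0,\qquad s(w^1)=1,\qquad x=(1-s(x))\,w^0+s(x)\,w^1 . \tag{3}
$$

The sets $S^r(K)$ form a split chain. Indeed, $x$ lies on a segment joining the two sides of $S^{r-1}(K)$, and this segment can be shortened. Split chains are preserved by unimodular changes of coordinates and by projection onto the first $j$ coordinates. Passing from a point of $X_r$ to a point of $X_{r-t}$ is said to *cost $t$ rounds*.

#### 3.2.1 Local Norms and a Barrier Function

In Sections 3.2.1 to 3.2.3, $C\subset\mathbb R^j$ is a compact convex set with nonempty interior, $1\le j\le n$, and $(X_r)$ is a split chain in $C$. The set $C$ may contain integer points. We identify the affine functions on $\mathbb R^j$ with their coefficient vectors in $\mathbb R^\nu$, where $\nu=j+1\le p$.

Let $\mathcal A$ be the cone of affine functions that are nonnegative on $C$. For $x\in C$ and an affine function $f$ put

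$$
N_x(f)=\inf\{\ell(x):\ \ell\text{ affine},\ \ell\ge|f|\text{ on }C\}.
$$

This is a seminorm. It satisfies $|f(x)|\le N_x(f)$, and $N_x(\ell)=\ell(x)$ for $\ell\in\mathcal A$.

For $x\in\operatorname{int}C$, the set $\mathcal A_x=\{\ell\in\mathcal A:\ell(x)=1\}$ is compact, spans $\mathbb R^\nu$ and contains the constant $1$. For $w\in C$ put

$$
\kappa(x,w)=\max_{\ell\in\mathcal A_x}\ell(w)\ \ge 1 .
$$

Then $\ell(w)\le\kappa(x,w)\ell(x)$ for all $\ell\in\mathcal A$. Therefore

$$
N_w\le\kappa(x,w)N_x,\qquad \kappa(x,w')\le\kappa(x,w)\,\kappa(w,w'), \tag{4}
$$

where $w$ is interior in the second inequality.

Finally define, for $x\in\operatorname{int}C$,

$$
\phi(x)=\ln\max\{|\det(\ell_1,\dots,\ell_\nu)|:\ \ell_1,\dots,\ell_\nu\in\mathcal A_x\}.
$$

A maximizing tuple is called a *frame* at $x$. The function $\phi$ is an elementary variant of the universal barrier of Nesterov and Nemirovskii (1994). It does not depend on any description of $C$ by inequalities.

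**Lemma 3.2** *Let $\ell_1,\dots,\ell_\nu$ be a frame at $x$, and let $w\in\operatorname{int}C$.*

*a) $\kappa(x,w)\le\sum_i\ell_i(w)$. Moreover $|\ell(v)-1|\le\sum_i|\ell_i(v)-1|$ for all $\ell\in\mathcal A_x$ and $v\in\mathbb R^j$.*

*b) $\phi(w)\ge\phi(x)-\sum_i\ln\ell_i(w)$.*

*c) With $\sigma=\min_{\ell\in\mathcal A_x}\ell(w)$,*

$$
\ln(1/\sigma)-\ln p-p\ln\kappa(x,w)\ \le\ \phi(w)-\phi(x)\ \le\ p\ln(1/\sigma).
$$

**Proof**

Write $\ell\in\mathcal A_x$ as $\sum_i\lambda_i\ell_i$. Replacing $\ell_i$ by $\ell$ multiplies the determinant by $\lambda_i$, so $|\lambda_i|\le1$. Evaluation at $x$ gives $\sum_i\lambda_i=1$. This proves a).

Part b) holds because $\ell_i/\ell_i(w)\in\mathcal A_w$.

For c), note that $0<\sigma\le1$, and let $\ell$ attain $\sigma$. Some $\lambda_i$ is at least $1/p$. Replace that $\ell_i$ by $\ell$, and divide each function of the new tuple by its value at $w$. This gives the lower bound. Every member $\ell'$ of a frame at $w$ has $\ell'(x)\le1/\sigma$. So b), with $x$ and $w$ exchanged, gives the upper bound. □

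#### 3.2.2 Slow Steps and Fast Steps

Call $x\in C$ *blocked* if $2v-x\in C$ for some $v\in\mathbb Z^j$. As long as a point is not blocked, the barrier can be raised at a polynomial rate. The linear term in the proof below keeps the local norms from growing much in the process.

**Lemma 3.3 (slow step)** *Let $x\in X_r\cap\operatorname{int}C$, where $r\ge1728p^4\Lambda$. At a cost of at most $1728p^4\Lambda$ rounds one can reach an interior point $w$ with $\kappa(x,w)\le7p\Lambda$ such that $w$ is blocked or $\phi(w)\ge\phi(x)+5p\Lambda$.*

**Proof**

First consider one round, starting at an interior point $w\in X_{r'}$, $r'\ge1$, that is not blocked. Let $\ell_1',\dots,\ell_\nu'$ be a frame at $w$. For $u\in\mathbb R^j$ put $u_i=\ell'_i(w+u)-1$, and use the Euclidean norm $\|u\|=(\sum_iu_i^2)^{1/2}$. By Lemma 3.2 a),

$$
\|u\|\le\frac1{2\sqrt p}\quad\Longrightarrow\quad \ell(w+u)\ge\tfrac12\ \text{ for all }\ell\in\mathcal A_w . \tag{5}
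$$

In that case $\ell(w+2u)\ge0$ for all $\ell\in\mathcal A$, so $w+2u\in C$. As $w$ is not blocked, it follows that $\operatorname{dist}(w,\mathbb Z^j)\ge1/(2\sqrt p)$.

By (F3), (3) and convexity, there is $u$ with $\|u\|=1/(12p^{3/2})$ and $w\pm u\in X_{r'-1}$. By (5) both points are interior, and Lemma 3.2 c) gives $\phi(w\pm u)\le\phi(w)+p$. By Lemma 3.2 b),

$$
\frac{\phi(w+u)+\phi(w-u)}2-\phi(w)\ \ge\ -\frac12\sum_i\ln(1-u_i^2)\ \ge\ \frac1{288p^3}. \tag{6}
$$

Now fix a frame $\ell_1,\dots,\ell_\nu$ at $x$ and put $\psi=\phi-\sum_i\ell_i$. Inequality (6) also holds with $\psi$ in place of $\phi$. Start at $x$, and in each round move to the one of $w\pm u$ with the larger value of $\psi$. Stop as soon as $w$ is blocked or $\phi(w)\ge\phi(x)+5p\Lambda$. After $t$ rounds,

$$
\frac t{288p^3}+\sum_i\ell_i(w)\ \le\ \phi(w)-\phi(x)+p .
$$

Both terms on the left are nonnegative. Hence we stop after at most $288p^4(5\Lambda+1)+1\le1728p^4\Lambda$ rounds. At the end $\phi(w)-\phi(x)\le5p\Lambda+p$, and so $\kappa(x,w)\le\sum_i\ell_i(w)\le7p\Lambda$. □

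Let $D\ge\Lambda$ and $\delta=e^{-D}$. Call $x\in\operatorname{int}C$ *$D$-fast* if there are an integer form $s$, a function $\ell\in\mathcal A_x$ and a number $\theta$ with

$$
\delta^2\le\theta\le\delta\qquad\text{and}\qquad N_x(s-\theta\ell)\le\delta^4 . \tag{7}
$$

Near $x$, the hyperplane $s=0$ then almost coincides with the hyperplane $\ell=0$, which misses the interior of $C$.

**Lemma 3.4 (fast step)** *Let $x\in X_r$ be $D$-fast, with $r\ge1$ and $\ell$ as in (7). There is $w\in X_{r-1}$ with $\kappa(x,w)\le e^{4\delta}$ and $\ell(w)\le2\delta^2$. If $w$ is interior, then $\phi(w)\ge\phi(x)+D$.*

**Proof**

We have $|s(x)-\theta|\le\delta^4$, so $0<s(x)\le2\delta$. Let $w=w^0$ in (3). Every $\ell'\in\mathcal A$ satisfies $\ell'(x)\ge(1-2\delta)\ell'(w)$. Hence $\kappa(x,w)\le e^{4\delta}\le2$. Since $s(w)=0$, (4) gives

$$
\theta\ell(w)\le N_w(s-\theta\ell)\le2\delta^4 .
$$

Thus $\ell(w)\le2\delta^2$. If $w$ is interior, Lemma 3.2 c) gives $\phi(w)-\phi(x)\ge2D-\ln(2p)-4p\delta\ge D$. □

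The next lemma is the core of the proof. The number $6p$ in it does not depend on the scale $D$.

**Lemma 3.5** *Let $D\ge\Lambda$, let $s_1,\dots,s_\nu$ be linearly independent integer forms, and let $x^1,\dots,x^{6p}\in\operatorname{int}C$. Suppose that*

- *$N_{x^t}(s_i)\le e^\Lambda$ for all $t$ and $i$,*
- *$\kappa(x^t,x^{t'})\le e^\Lambda$ for all $t\le t'$, and*
- *$\phi(x^{t+1})\ge\phi(x^t)+5pD$ for all $t<6p$.*

*Then one of the points $x^t$ is $D$-fast.*

**Proof**

Put $\delta=e^{-D}$. For $t<6p$, the upper bound in Lemma 3.2 c) provides $\ell_t\in\mathcal A_{x^t}$ with $\ell_t(x^{t+1})\le\delta^5$. Let $\ell_{6p}$ be the constant $1$. By (4),

$$
N_{x^{t'}}(\ell_t)\le e^\Lambda\delta^5\qquad\text{for }t<t' . \tag{8}
$$

For each vector $a\in\{0,1,\dots,\lfloor1/\delta\rfloor\}^{6p}$ form the affine function $f_a=\delta^2\sum_ta_t\ell_t$. There are more than $\delta^{-6p}$ such vectors. Express $f_a$ in the basis $s_1,\dots,s_\nu$ and take the fractional parts of its coordinates. Divide $[0,1)^\nu$ into $\lfloor\delta^{-6}\rfloor^\nu\le\delta^{-6p}$ equal cubes.

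Two different vectors $a,a'$ fall into the same cube. Therefore

$$
f_a-f_{a'}=s+\sum_i\gamma_is_i,\qquad|\gamma_i|\le2\delta^6,
$$

for some integer form $s$.

Let $\tau$ be the last index at which $a$ and $a'$ differ, and assume $a_\tau>a'_\tau$. Then $\theta=\delta^2(a_\tau-a'_\tau)$ lies in $[\delta^2,\delta]$, and

$$
s-\theta\ell_\tau=\sum_{t<\tau}\delta^2(a_t-a'_t)\ell_t-\sum_i\gamma_is_i .
$$

The coefficients in the first sum have absolute value at most $\delta$. By (8) and the first assumption,

$$
N_{x^\tau}(s-\theta\ell_\tau)\le6p\,e^\Lambda\delta^6+2p\,e^\Lambda\delta^6\le\delta^4,
$$

because $8p\le e^\Lambda\le1/\delta$. So $x^\tau$ is $D$-fast. □

#### 3.2.3 Approaching the Boundary

Call $w\in C$ *$\varepsilon$-extreme* if $\ell(w)\le\varepsilon$ for some $\ell\in\mathcal A$ with $\max_C\ell=1$. Every boundary point is $\varepsilon$-extreme. The following lemma reaches a doubly exponentially small $\varepsilon$ in polynomially many rounds, unless a blocked point is met first.

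**Lemma 3.6** *Let $I$ be an integer with $0\le I\le4p^2$, and let $\varepsilon=\exp(-2^I\Lambda)$. Let $x\in X_r$ with $r\ge T$, and let $s_1,\dots,s_\nu$ be linearly independent integer forms with $N_x(s_i)\le\Theta^j$. Then $X_{r-T}$ contains a point $w$ that is $\varepsilon$-extreme or blocked, and that satisfies $N_w(s_i)\le\Theta^{j+1}/(2p)$ for all $i$.*

**Proof**

We walk from $x$ and stop as soon as the current point is $\varepsilon$-extreme or blocked. Any other point is interior, and there we proceed as follows.

- If the point is $2^h\Lambda$-fast for some $h\in\{0,\dots,I\}$, take the largest such $h$ and apply Lemma 3.4. This is a fast step of *class* $h$.
- Otherwise apply Lemma 3.3.

A fast step of class $I$ ends the walk, since $\ell(w)\le2\varepsilon^2\le\varepsilon$ and $\max_C\ell\ge1$. Every step that does not end the walk raises $\phi$. The increase is at least $5p\Lambda$ for a slow step and at least $2^h\Lambda$ for a fast step of class $h$.

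Consider an initial part of the walk with at most $6p$ slow steps and at most $60p^2I+1\le241p^4$ fast steps. It costs at most $10368p^5\Lambda+241p^4\le T$ rounds. By (4), the value of $\kappa$ from any of its interior points to a later point is at most

$$
(7p\Lambda)^{6p}\exp(964p^4e^{-\Lambda})\le2(7p\Lambda)^{6p}\le\frac\Theta{2p}. \tag{9}
$$

So $N_w(s_i)\le\Theta^{j+1}/(2p)$ at all its points $w$. By (2), the first two assumptions of Lemma 3.5 hold for its interior points.

Suppose that the walk is ever about to begin its $6p$-th slow step, or its $60p^2$-th fast step of one class $h<I$. Consider the first such moment. The preceding paragraph applies to the walk up to that moment.

a) In the first case, take the starting points of the $6p$ slow steps. None of them is $\Lambda$-fast, and $\phi$ grows by at least $5p\Lambda$ from each to the next. This contradicts Lemma 3.5.

b) In the second case, put $D=2^{h+1}\Lambda$. Take the starting points of the steps of class $h$ with numbers $10p,20p,\dots,60p^2$. None of these $6p$ points is $D$-fast, and $\phi$ grows by at least $10p\cdot2^h\Lambda=5pD$ from each to the next. This again contradicts Lemma 3.5.

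Hence the walk stops within the stated numbers of steps, and its last point has the required properties. □

#### 3.2.4 The Rank Bound

Lemma 3.6 needs a full set of integer forms of small local norm, and a long body has none. We therefore apply it to projections, and add one coordinate whenever the walk is blocked.

The last part of the proof rounds a valid inequality to a rational one by Diophantine approximation. The same device appears in Dadush et al. (2014) and Dadush and Tiwari (2020).

**Theorem 3.1** *Let $K\subset\mathbb R^n$ be compact and convex with $K\cap\mathbb Z^n=\emptyset$. Then $X_{R(n)}=\emptyset$ for every split chain $(X_r)$ in $K$.*

**Proof**

We use induction on $n$. For $n=1$ the set $K$ lies strictly between two consecutive integers, so $X_1=\emptyset$ by (3).

Let $n\ge2$, put $r=R(n)$, and suppose that $X_r\ne\emptyset$. After replacing $K$ by a small closed neighbourhood, which still has no integer point, we may assume that $K$ has nonempty interior.

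Let $\Pi_j$ be the projection onto the first $j$ coordinates, and let $C_j=\Pi_jK$. Put

$$
\omega=\lceil\log_2(4p)\rceil,\qquad W_j=\exp(2^{\omega(j-1)}\Lambda),\qquad \varepsilon_j=\exp(-2^{\omega j-1}\Lambda).
$$

Then $\varepsilon_j\le W_j^{-2p}$ and $W_{j+1}=\varepsilon_j^{-2}$. Also $\omega j-1\le4p^2$ for $j\le n$.

The proof runs in stages $j=1,2,\dots$. At the beginning of stage $j$, after a unimodular change of coordinates, we have linearly independent integer forms $s_1,\dots,s_{j+1}$ on $\mathbb R^j$ and a point $x\in\Pi_jX_{r-(j-1)T}$ such that

$$
\max_{C_j}|s_i|\le W_j\qquad\text{and}\qquad N_x(s_i)\le\Theta^j\qquad\text{for all }i. \tag{10}
$$

Here $N_x$ refers to $C_j$.

For stage 1, choose coordinates by (F2) so that $x_1$ varies by at most $p^3$ on $K$. Take $s_1=1$, $s_2=x_1-\lfloor\min_Kx_1\rfloor$ and any $x\in\Pi_1X_r$. Both forms are bounded by $p^3+1$ on $C_1$, so (10) holds.

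In stage $j$, apply Lemma 3.6 to the projected chain in $C_j$, with $I=\omega j-1$. It gives a point $w=\Pi_j\hat w$, where $\hat w\in X_{r-jT}$. There are two cases.

**Case a) $w$ is blocked and not $\varepsilon_j$-extreme.** We show that stage $j+1$ can begin.

Let $v\in\mathbb Z^j$ satisfy $2v-w\in C_j$. Since $w$ is interior to $C_j$, so is $v$. In particular $j<n$, because $C_n=K$ has no integer point. The fibre of $K$ over $v$ is a convex body in $\mathbb R^{n-j}$ without integer points. By (F2), after a unimodular change of the last $n-j$ coordinates, $x_{j+1}$ varies by at most $p^3$ on this fibre.

The largest value of $x_{j+1}$ in a fibre is a concave function on $C_j$, and the smallest value is a convex function. Supporting both at $v$ gives affine functions $g^-,g^+$ on $\mathbb R^j$ with

$$
g^-\le x_{j+1}\le g^+\ \text{ on }C_{j+1},\qquad g^+(v)-g^-(v)\le p^3 .
$$

The function $g=g^+-g^-$ is nonnegative on $C_j$. From $g(2v-w)\ge0$ we get $g(w)\le2p^3$. As $w$ is not $\varepsilon_j$-extreme, it follows that $\max_{C_j}g\le2p^3/\varepsilon_j$.

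Write $g^-=\sum_i\gamma_is_i$, and define the integer form

$$
s_{j+2}=x_{j+1}-\sum_{i\le j+1}\lfloor\gamma_i\rfloor s_i .
$$

It is independent of the earlier forms, and $|s_{j+2}|\le g+\sum_{i\le j+1}|s_i|$ on $C_{j+1}$. Consequently

$$
\max_{C_{j+1}}|s_{j+2}|\le\frac{2p^3}{\varepsilon_j}+pW_j\le W_{j+1}.
$$

Let $x'=\Pi_{j+1}\hat w$. An affine majorant of $|s_i|$ on $C_j$ is also one on $C_{j+1}$. Hence $N_{x'}(s_i)\le N_w(s_i)\le\Theta^{j+1}/(2p)$ for $i\le j+1$, and

$$
N_{x'}(s_{j+2})\le2p^3+\tfrac12\Theta^{j+1}\le\Theta^{j+1}.
$$

Thus (10) holds for stage $j+1$.

**Case b) $w$ is $\varepsilon_j$-extreme.** This happens in some stage $j\le n$, since case a) is impossible for $j=n$.

Let $\ell\ge0$ on $C_j$, with $\max_{C_j}\ell=1$ and $\ell(w)\le\varepsilon_j$. Apply (F4), with $Z=\lceil4pW_j\rceil$, to the coordinates of $\ell$ in the basis $s_1,\dots,s_{j+1}$. This gives an integer form $s$ and an integer $q$ with

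$$
1\le q\le(5pW_j)^p,\qquad|s-q\ell|\le\tfrac14\ \text{ on }C_j .
$$

Moreover $q\varepsilon_j\le(5p/W_j)^p\le1/4$. Regarded as a form on $\mathbb R^n$, $s$ therefore satisfies

$$
\min_Ks\ge-\tfrac14,\qquad s(\hat w)\le\tfrac12,\qquad\max_Ks\ge\tfrac34 .
$$

In particular $s$ is not constant, so $H=\{s=0\}$ is a hyperplane.

We have $s\ge0$ on $X_1$. Otherwise (3), applied to $s+1$, would give a point of $K$ with $s=-1$. It follows that the sets $Y_t=X_{t+1}\cap H$ form a split chain in $K\cap H$. Indeed, for a point of $Y_t$ with $t\ge1$, the two points in (3) lie in $X_1$. They both have $s\ge0$, and so they both lie in $H$.

Since $T$ increases with $n$, we have $R(n)-R(n-1)\ge(2n+1)T\ge nT+2$. Hence $\hat w\in X_{R(n-1)+2}$ and $0\le s(\hat w)\le1/2$. Either $\hat w$ itself or the point $w^0$ given by (3) lies in $Y_{R(n-1)}$. So this set is nonempty.

If $H$ has no integer point, some integer form is constant on $H$ with a value in $(0,1)$, and then $Y_1=\emptyset$ by (3). If $H$ has an integer point, a unimodular affine map takes $H$ to $\{x_n=0\}$, and the induction hypothesis gives $Y_{R(n-1)}=\emptyset$. Both are contradictions. □

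### 3.3 MIP Duality at Polynomial Depth

Theorem 3.1 extends to continuous variables and to unbounded rational polyhedra by projection. This gives the main result.

**Theorem 3.2** *Let $Q\subseteq\mathbb R^{n+m}$ be a rational polyhedron or a compact convex set, with $Q\cap(\mathbb Z^n\times\mathbb R^m)=\emptyset$. Then*

$$
S^{R(n)}(Q)=\emptyset,\qquad\text{where } R(n)=O(n^9\log n).
$$

*In particular, the rational problem (1) is infeasible if and only if there is a Gomory function $\Phi$ of depth at most $R(n)$ with*

$$
\Phi(b)<0\qquad\text{and}\qquad\Phi(Ax+By)\ge0\quad\forall x\in\mathbb Z^n_+,\ y\in\mathbb R^m_+ .
$$

**Proof**

Assume $Q\neq\emptyset$. We first find an integer matrix $\Pi$ with $n'$ rows, $1\le n'\le n$, such that $K=\{\Pi x:(x,y)\in Q\}$ is compact and has no integer point. For compact $Q$ take the identity.

If $Q$ is a rational polyhedron, let $Q'$ be its projection onto the $x$-space, and let $V$ be the linear span of the recession cone of $Q'$. The set $Q'+V$ has no integer point. Otherwise, adding a large integer multiple of the sum of a set of integer generators of that cone would move such a point into $Q'$. Choose unimodular coordinates in which $V$ is spanned by the last $n-n'$ unit vectors, and let $\Pi$ give the first $n'$ coordinates. Then $K$ is a polytope without integer points.

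Integer forms on $\mathbb R^{n'}$ pull back to integer forms on $\mathbb R^n$. By induction on $r$, the image of $S^r(Q)$ therefore lies in $S^r(K)$. By Theorem 3.1 the latter set is empty for $r=R(n)\ge R(n')$.

If (1) is infeasible, Lemma 3.1 now gives $\Phi$. Conversely, if $\Phi$ exists, a feasible point would give $0\le\Phi(Ax+By)\le\Phi(b)<0$. □

Some assumption on $Q$ is necessary. The line $x_2=\sqrt2\,x_1+\frac12$ has no integer point and equals its own split closure.

The theorem applies to (1) with the added constraint $cx+dy\ge\gamma$, for any rational $\gamma>z^*$. The bound on the number of rounds does not depend on how close $\gamma$ is to $z^*$.

The final theorem gives exactly optimal price functions. Part a) uses the level-by-level argument of Chvátal et al. (1989). Part b) eliminates the continuous variables by Benders projection and a penalty on infeasibility.

**Theorem 3.3** *Let the rational problem (1) have a finite optimum, and let $z_{LP}$ be the value of its LP relaxation.*

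*a) If $c\in\mathbb Z^n$ and $d=0$, there is an optimal price function that is a Gomory function of depth at most $1+(\lfloor z_{LP}\rfloor-z^*)(R(n)+1)$.*

*b) In general, there are a matrix $U\ge0$, a positive integer $M$ and a Gomory function $\Phi$ of depth at most $R(n)$ such that*

$$
F(q)=\sup\{t\in\mathbb R:\ \Phi(\lfloor M(Uq-t\mathbf 1)\rfloor)\ge0\}
$$

*is an optimal price function in $\mathfrak H$. The rounding is componentwise.*

**Proof**

By Meyer (1974), $z^*$ is attained and rational, and $z_{LP}$ is finite.

a) The inequality $cx\le\lfloor z_{LP}\rfloor$ holds on $S(P)$. Suppose that $cx\le t$ holds on $Q=S^r(P)$ for an integer $t>z^*$, and let $H=\{cx=t\}$. A convex combination of points of $Q$ lies in $H$ only if these points do. By (F1) this gives $S^i(Q)\cap H\subseteq S^i(Q\cap H)$ for all $i$.

The polyhedron $Q\cap H$ has no mixed integer point. By Theorem 3.2, $cx<t$ holds on $S^{R(n)}(Q)$, and one more round gives $cx\le t-1$. Repeat until $cx\le z^*$ is reached, and apply Lemma 3.1.

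b) Let $\bar u$ be a rational optimal dual solution of the LP relaxation, and let $\mathcal U=\{u\ge0:uB\ge d\}$. Scale each extreme ray $\rho$ of $\mathcal U$ so that $\rho$ is rational and $\rho A$ and $\rho b$ are integral. Let the rows $u^i$ of $U$ be the vertices of $\mathcal U$ and the vectors $\bar u+(z_{LP}-z^*)\rho$. All of them lie in $\mathcal U$.

For every $x\in\mathbb Z^n_+$ some row satisfies

$$
cx+u^i(b-Ax)\le z^* . \tag{11}
$$

If $x$ extends to a feasible point, a vertex does so by LP duality. If not, some ray has $\rho(b-Ax)\le-1$. Then (11) follows from $cx+\bar u(b-Ax)\le z_{LP}$.

Choose $M$ so that all $E_i=M(u^iA-c)$ and $e_i=M(u^ib-z^*)$ are integral. By (11), the system $Ex\le e-\mathbf 1$, $x\in\mathbb Z^n_+$, is infeasible. Theorem 3.2 gives $\Phi$ of depth at most $R(n)$ with $\Phi(e-\mathbf 1)<0$ and $\Phi(Ex)\ge0$ on $\mathbb Z^n_+$.

The argument of $\Phi$ in the definition of $F$ is nonnegative for very negative $t$, and it is at most $e-\mathbf 1$ for large $t$. So $F$ is finite. It is nondecreasing and superadditive because $\Phi$ and the rounding are. Further, $|F(q)-F(q')|\le\max_i|u^i(q-q')|$. The choice $t=0$ gives $F(0)\ge0$, and superadditivity then gives $F(0)=0$. Hence $F\in\mathfrak H$.

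For $x\in\mathbb Z^n_+$, $y\ge0$, $q=Ax+By$ and $t=cx+dy$, we have $M(Uq-t\mathbf 1)\ge Ex$, and $Ex$ is integral. Thus $F$ is dual feasible. For $q=b$ and $t>z^*$, the argument of $\Phi$ is at most $e-\mathbf 1$. Thus $F(b)\le z^*$, and $F$ is optimal. □

## 4 Summary

A rational polyhedron or compact convex set without mixed integer points is emptied by $O(n^9\log n)$ rounds of split cuts, where $n$ is the number of integer variables. For the number of split rounds, this replaces the exponential bound that follows from Cook et al. (1987) by a polynomial one, and it remains independent of the data. In dual terms, a Gomory function of that depth certifies the infeasibility of any rational MIP. One such function also determines an optimal superadditive price function for any rational MIP with a finite optimum.

The result bounds depth only. The number of split cuts in a proof can be superpolynomial (Dash (2010)), and no efficient algorithm is claimed.

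Two questions are left open. The first is the true growth of the rank, which lies between $\Omega(n)$ and $O(n^9\log n)$. No attempt was made to optimize the exponent. The second is whether a polynomial bound also holds for Chvátal–Gomory cuts, that is, for price functions built from the floor function alone. Both kinds of steps used here need the two sides of a split, so the proof does not carry over.
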